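\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newenvironment{restated}[1]
 {\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\GF}{\mathbf{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newcommand{\spacestatement}{There is a deterministic algorithm listing the maximal (or minimal) signatures of an XOR-CNF in incremental-polynomial time and polynomial space. It outputs the first $i$ of them in time $O^*(i^4)$, and halts in time $O^*(N^4)$, where $N$ is their number.}
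\newcommand{\matroidstatement}{The circuits of a binary matroid given by a matrix over $\GF$, as well as those containing a given element, can be listed deterministically in incremental-polynomial time and polynomial space.}
\newcommand{\linearstatement}{There is a deterministic algorithm which, given an XOR-CNF and an upper bound $s$ on the number of its maximal (or minimal) signatures, lists them in time and space $O^*(s)$.}

\title{On the enumeration of maximal signatures of XOR-CNF's\\ in polynomial space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signature of a truth assignment is the binary sequence recording which clauses of a formula it satisfies. Creignou, Defrain, Olive and Vilmin showed that the maximal signatures of an XOR-CNF can be enumerated in incremental-polynomial time. Their algorithm stores its outputs, and they asked whether output-polynomial time can be reached in polynomial space. We give a deterministic algorithm that uses polynomial space and still runs in incremental-polynomial time, for clauses of any length. The same bounds follow for the circuits of a binary matroid given by a matrix, which answers a question of Strozecki. The main step shows that the set of solutions can be regenerated in polynomial space from the formula and the number of solutions alone. When exponential space is allowed and an upper bound $s$ on this number is supplied, our method also lists the solutions deterministically in time $s$ times a polynomial in the input size.

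\vskip5pt\noindent{\bf Keywords:} algorithmic enumeration, XOR-CNF, signatures, polynomial space, binary matroids, algebraic algorithms.
\end{abstract}

\section{Introduction}

When a propositional formula is unsatisfiable, it is natural to ask which of its clauses can hold together. For a formula $\varphi$ with clauses $C_1,\dots,C_m$, the \emph{signature} of an assignment $x$ is the sequence $\sigma(x)\in\{0,1\}^m$ whose $j^\text{th}$ bit is $1$ exactly when $x$ satisfies $C_j$. A signature is \emph{maximal} or \emph{minimal} if it is so for the bitwise order among the signatures of $\varphi$. Maximal signatures thus describe the maximal satisfiable subformulas.

In this paper, we study the memory needed to list these objects. As there may be exponentially many of them, time is measured against both the input and the output. An algorithm runs in \emph{output-polynomial time} if its total time is polynomial in the input size and the number of solutions. It runs in \emph{incremental-polynomial time} if, in addition, its first $i$ solutions appear in time polynomial in the input size and $i$. It has \emph{polynomial delay} if the time before, between and after its outputs is polynomial in the input size. In contrast, \emph{polynomial space} always refers to the input size alone, so that such an algorithm cannot remember what it has output. We write $O^*(\cdot)$ to hide factors polynomial in the input size.

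Bérczi et al.~\cite{berczi} studied the signatures of CNF's and proved that listing the maximal ones is intractable in general. Defrain, Jazeron and Makino~\cite{horn} recently showed that even Horn formulas admit no output-polynomial time algorithm, unless ${\sf P}={\sf NP}$. The situation is better for XOR-CNF's, whose clauses are linear equations over the field~$\GF$. Creignou, Defrain, Olive and Vilmin~\cite[Theorem~1.3]{source} list their maximal signatures in incremental-polynomial time. For clauses with at most two variables, they obtain polynomial delay by proximity search~\cite{proximity}.

Their general result is a reduction to listing the circuits of a binary matroid that contain a given element. This is done by an algorithm of Boros, Elbassioni, Gurvich and Khachiyan~\cite{boros}; see also~\cite{seymour,khachiyan}. That algorithm proceeds by saturation: it combines stored solutions to get new ones, and may need exponential space. Whether output-polynomial time and polynomial space can be achieved together is asked in~\cite[Section~5]{source}. It is also shown there that the usual route to polynomial space, flashlight search, meets an {\sf NP}-complete extension problem. We answer the question positively, and keep the incremental guarantee.

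\begin{theorem}\label{thm:space}
\spacestatement
\end{theorem}

For the cycles of a graph, polynomial delay and polynomial space are classical~\cite{readtarjan}. For the circuits of a binary matroid, Strozecki~\cite[Open problem~4.3]{strozecki} asked whether incremental-polynomial time is possible in polynomial space. This follows from Theorem~\ref{thm:space}.

\begin{corollary}\label{cor:matroid}
\matroidstatement
\end{corollary}

To prove Theorem~\ref{thm:space}, we add the clauses one by one and obtain new solutions from old ones, as saturation does. However, we only remember \emph{how many} old solutions there are, and recompute them when needed. To this end we give each solution a nonzero weight in a field of characteristic two. We show that the total weight of the solutions in an affine subspace of codimension $k$ can be computed in time $O^*(2^k)$ and polynomial space, without knowing the solutions. If there are $s$ solutions on $n$ variables, a linear hash function with about $\log_2(ns)$ bits isolates any one of them, and these totals then reveal its coordinates.

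Several ingredients come from earlier work. The way new solutions arise from old ones is a binary form of an argument of Lehman~\cite{lehman}. Cancellation in characteristic two was used by Björklund, Husfeldt and Taslaman~\cite{bht}, and with determinants by Wahlström~\cite{wahlstrom}, to find a cycle through $k$ given elements of a graph in randomized time $O^*(2^k)$. Algebras whose generators square to zero were used by Koutis~\cite{koutis} to detect multilinear monomials. Saving space by algebraic transforms, and by running a generator again, are known ideas; see~\cite{algebraization} and~\cite{capelli}. What makes these tools apply to arbitrary XOR-CNF's is the identity of Lemma~\ref{lem:identity}, together with its inversion in Lemma~\ref{lem:program}.

The same weighted sums give a second result, which concerns time rather than space.

\begin{theorem}\label{thm:linear}
\linearstatement
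\end{theorem}

Theorem~\ref{thm:linear} relies on the bound $s$ being correct, and does not give polynomial delay.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes notation and a standard form for formulas. Section~\ref{sec:properties} describes how maximal signatures change when a clause is added. The weighted sums are computed in Section~\ref{sec:sums}, and the results stated above are derived in Section~\ref{sec:enumeration}. We end with open questions in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

We put $[m]=\{1,\dots,m\}$. The unit vectors of $\GF^n$ are $e_1,\dots,e_n$, and $\ip{a}{x}$ stands for $\sum_i a_ix_i$. Empty products and zeroth powers are equal to $1$.

\paragraph{Enumeration complexity.}
An enumeration algorithm must output each solution exactly once. Outputs cannot be read back, and are not counted in the space. All our algorithms are deterministic.

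\paragraph{Finite fields.}
An irreducible polynomial of degree $\nu$ over $\GF$ can be found deterministically in time polynomial in $\nu$~\cite{shoup}. Hence we can construct the field with $2^\nu$ elements, and compute in it, in time polynomial in $\nu$.

\paragraph{XOR-formulas.}
An XOR-CNF is a conjunction $\varphi=C_1\land\dots\land C_m$, where $C_j$ is an equation $\ip{a_j}{x}=b_j$ with $a_j\in\GF^n$ and $b_j\in\GF$. The clause is \emph{odd} if $b_j=1$ and \emph{even} otherwise. We allow repeated clauses and zero vectors $a_j$. Let $A=(a_{ji})$ be the matrix with rows $a_1,\dots,a_m$. For $x\in\GF^n$ and $T\subseteq[m]$, we define
\[
T(x)=\{j:\ip{a_j}{x}=b_j\},\qquad
\ker T=\{d\in\GF^n:\ip{a_j}{d}=0\text{ for all }j\in T\}.
\]

\paragraph{Signatures.}
The signature $\sigma(x)$ is the characteristic vector of $T(x)$. Changing the parity of every clause complements every signature, and so exchanges minimal and maximal signatures~\cite[Proposition~3.1]{source}. We therefore only consider maximal ones.

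We call $\varphi$ \emph{standard} if $1\le n\le m$ and $C_i$ is the clause $x_i=0$ for every $i\in[n]$. We may assume that the input is standard. Indeed, if all the $a_j$ are zero, there is a single signature. Otherwise, reorder the clauses so that $a_1,\dots,a_r$ is a basis of the row space of $A$, and take $x'_i=\ip{a_i}{x}+b_i$, $i\in[r]$, as new variables. If $a_j=\sum_{i\in J}a_i$ with $J\subseteq[r]$, then $C_j$ becomes
\[
\sum_{i\in J}x'_i=b_j+\sum_{i\in J}b_i.
\]
The new formula is standard and is computed in polynomial time. As $x\mapsto x'$ is onto $\GF^r$, it has the same signatures, up to the reordering of the clauses.

\section{Maximal signatures and their properties}\label{sec:properties}

Let $\varphi$ be standard. The first $n$ bits of $\sigma(x)$ determine $x$, so we may list assignments instead of signatures. We call $x$ a \emph{solution} if $\sigma(x)$ is maximal, and denote by $X(\varphi)$ the set of solutions. A solution need not satisfy $\varphi$. The following well-known criterion recognizes solutions in polynomial time.

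\begin{proposition}\label{prop:test}
An assignment $x$ is a solution if and only if $\ker T(x)=\{0\}$. In that case, $T(x)\subseteq T(y)$ implies $y=x$.
\end{proposition}

\begin{proof}
We have $T(x)\subseteq T(y)$ if and only if $x+y\in\ker T(x)$. So if the kernel is trivial, this inclusion forces $y=x$, and $x$ is a solution. If the kernel contains some $d\neq0$, then $T(x)\subseteq T(x+d)$, and the inclusion is strict because $\sigma$ is injective.
\end{proof}

For $n\le j\le m$, the formula $\varphi_j=C_1\land\dots\land C_j$ is standard. We put $X_j=X(\varphi_j)$ and $T_j(x)=T(x)\cap[j]$. Let $V_j\subseteq[n]$ be the set of indices of the variables occurring in $C_{n+1},\dots,C_j$. A variable $x_i$ with $i\notin V_j$ occurs in $\varphi_j$ only in $C_i$. Therefore,
\begin{equation}\label{eq:private}
\text{if $i\notin V_j$ and $x_i=1$, then $e_i\in\ker T_j(x)$.}
\end{equation}

We order the clauses after $C_n$ greedily. For as long as possible, we choose as $C_{j+1}$ a remaining clause that is odd or contains a variable with index in $V_j$. Let $q\geq n$ be the value of $j$ at which this stops. The clauses $C_{q+1},\dots,C_m$ are then even and contain no variable with index in $V_q$. We assume this order from now on.

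\begin{lemma}\label{lem:chain}
We have $\{0\}=X_n\subseteq X_{n+1}\subseteq\dots\subseteq X_q=X(\varphi)$. Moreover, for $n\le j\le q$, the span of $X_j$ contains $e_i$ for every $i\in V_j$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:test} gives $\{0\}=X_n\subseteq\dots\subseteq X_m$. Let us show that $X_m\subseteq X_q$. Take $x\in X_m$, and obtain $x'$ by setting its coordinates outside $V_q$ to $0$. Each clause either has all its variables indexed by $V_q$, or is even and has no such variable. Hence $T(x)\subseteq T(x')$, and so $x=x'$. Thus $x$ satisfies $C_i$ for all $i\in[n]\setminus V_q$. Any $d\in\ker T_q(x)$ then vanishes outside $V_q$, and so is orthogonal to $a_{q+1},\dots,a_m$. It follows that $d\in\ker T(x)=\{0\}$, whence $x\in X_q$.

We prove the second statement by induction. It holds for $j=n$ since $V_n$ is empty. Assume it for some $j<q$. We first find $y\in X_j$ violating $C_{j+1}$. If this clause is odd, we take $y=0$. Otherwise $\ip{a_{j+1}}{e_i}=1$ for some $i\in V_j$, so by induction $\ip{a_{j+1}}{y}=1$ for some $y\in X_j$.

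Now let $i\in V_{j+1}\setminus V_j$. The assignment $y+e_i$ satisfies $C_{j+1}$ and the clauses indexed by $T_j(y)\setminus\{i\}$. The kernel of this last set has dimension at most one and contains $e_i$. As $\ip{a_{j+1}}{e_i}=1$, we get $y+e_i\in X_{j+1}$. Since $y\in X_{j+1}$ too, the span of $X_{j+1}$ contains~$e_i$.
\end{proof}

For $n\le j<q$, we define
\[
D_j=\{y+y' : y,y'\in X_j,\ y\ne y'\}\ \cup\ \{e_i:i\in[n]\setminus V_j\}.
\]
This union is disjoint, since by~\eqref{eq:private} the elements of $X_j$ vanish outside $V_j$. The next lemma shows that every new solution is an old one shifted by an element of $D_j$. Its proof adapts the argument by which the circuits of a connected matroid are recovered from those containing a fixed element~\cite{lehman}.

\begin{lemma}\label{lem:new}
Let $n\le j<q$ and $x\in X_{j+1}\setminus X_j$. Then $\ker T_j(x)=\{0,d\}$ for some $d\in D_j$, and $x+d\in X_j$.
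\end{lemma}

\begin{proof}
The kernel of $T_j(x)$ is nontrivial, and becomes trivial when one clause is added. So it is $\{0,d\}$ for some $d\ne0$. Pick $i$ with $d_i=1$. Then $i\notin T_j(x)$, that is, $x_i=1$. The set $T_j(x+d)$ contains $T_j(x)\cup\{i\}$, whose kernel is trivial. Hence $x+d\in X_j$.

It remains to prove that $d\in D_j$. If $i\notin V_j$, then $d=e_i$ by~\eqref{eq:private}. Assume that $i\in V_j$, and let
\[
S=\{l\in[j]:\ip{a_l}{d}=1\}.
\]
Adding $d$ to an assignment changes the value of exactly those clauses of $\varphi_j$ that are indexed by $S$. Since $T_j(x)\subseteq[j]\setminus S$, we have $\ker([j]\setminus S)=\{0,d\}$.

By Lemma~\ref{lem:chain}, some element of $X_j$ has $i^\text{th}$ coordinate $1$. It violates $C_i$, and $i\in S$. We can thus choose, among the $y\in X_j$ with $S\not\subseteq T_j(y)$, one for which $T_j(y)\setminus S$ is inclusion-wise maximal. Let $y'\in X_j$ be such that $T_j(y+d)\subseteq T_j(y')$. Then $y'\ne y$, because $y'$ satisfies the clauses of $S$ that $y$ violates. Moreover,
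\[
T_j(y)\setminus S\subseteq T_j(y')\setminus S.
\]
If we had $S\subseteq T_j(y')$, then $T_j(y)\subseteq T_j(y')$, contradicting Proposition~\ref{prop:test}. So by the choice of $y$, the displayed inclusion is an equality. This means that $y+y'\in\ker([j]\setminus S)$, and we conclude that $y+y'=d$.
\end{proof}

\section{Weighted sums over maximal signatures}\label{sec:sums}

In this section $\varphi$ is any standard XOR-CNF. We assign weights to its solutions, and show how to compute sums over the solutions without listing them.

Let $K=\GF[t]/(f)$, where $f$ is irreducible of degree $\nu=mn+1$. For $j\in[m]$, let $z_j=t^j$, a nonzero element of $K$. A \emph{basis} is a set $B\subseteq[m]$ such that $(a_j)_{j\in B}$ is a basis of $\GF^n$. For $T\subseteq[m]$, we put
\[
w(T)=\sum_{\substack{B\subseteq T\\ B\text{ basis}}}\ \prod_{j\in B}z_j.
\]
The \emph{weight} of an assignment $x$ is $w(x)=w(T(x))$. We also put $P=w([m])$ and $L=A^{\mathsf T}\diag(z_1,\dots,z_m)A$.

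\begin{lemma}\label{lem:weights}
We have $w(x)\ne0$ if and only if $x$ is a solution. Moreover, $\det L=P\neq0$.
\end{lemma}

\begin{proof}
If $T$ contains no basis, then $w(T)=0$. Otherwise, exactly one basis $B\subseteq T$ minimizes $\sum_{j\in B}j$. Indeed, suppose that $B$ and $B'$ are two such bases, and that the largest element $j$ of their symmetric difference lies in $B$. Exchanging $j$ for a suitable element of $B'\setminus B$ gives a basis of smaller sum, a contradiction. Hence $w(T)$ is given by a nonzero polynomial in $t$ of degree at most $mn$, and is nonzero in $K$.

The first statement now follows from Proposition~\ref{prop:test}, and $P\ne0$ as $[n]$ is a basis. Finally, an $n\times n$ minor of $A$ is $1$ if its rows form a basis and $0$ otherwise. So the Cauchy--Binet formula gives $\det L=P$.
\end{proof}

Every basis is contained in $T(x)$ for exactly one $x$, so the weights add up to $P$. The key fact is that this equality survives a family of perturbations.

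\begin{lemma}\label{lem:identity}
Let $R$ be a commutative $K$-algebra, and let $v\in R^n$ satisfy $v_i^2=0$ for all $i$. Put $g_j=1+z_j\ip{a_j}{v}$ for $j\in[m]$. Then
\[
\sum_{x\in\GF^n}w(x)\prod_{j\notin T(x)}g_j=P.
\]
\end{lemma}

\begin{proof}
For $T\subseteq[m]$ and $\xi\in R^m$, consider the Kirchhoff polynomial
\[
\Psi_T(\xi)=\sum_{\substack{B\subseteq T\\ B\text{ basis}}}\ \prod_{l\in T\setminus B}\xi_l.
\]
We claim that $\Psi_T(\xi+Av)=\Psi_T(\xi)$. It suffices to prove, for every $\xi$ and $i$, that $\Psi_T(\xi)$ is unchanged when $a_{ji}v_i$ is added to each $\xi_j$. As $v_i^2=0$, the change is
\[
v_i\sum_{\substack{B\subseteq T\\ B\text{ basis}}}\ \sum_{j\in T\setminus B}a_{ji}\prod_{l\in T\setminus(B\cup\{j\})}\xi_l.
\]
Group the terms according to $U=B\cup\{j\}$. The $n+1$ vectors indexed by $U$ have rank $n$, so there is a unique nonempty $U_0\subseteq U$ with $\sum_{j\in U_0}a_j=0$. The set $U\setminus\{j\}$ is a basis precisely when $j\in U_0$. Hence the coefficient of $\prod_{l\in T\setminus U}\xi_l$ in the double sum is $\sum_{j\in U_0}a_{ji}=0$. This proves the claim.

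Since every basis is contained in exactly one set $T(x)$, we have
\begin{equation}\label{eq:partition}
\Psi_{[m]}(\xi)=\sum_{x\in\GF^n}\Psi_{T(x)}(\xi)\prod_{j\notin T(x)}\xi_j.
\end{equation}
Take $\xi_j=z_j^{-1}+\ip{a_j}{v}=z_j^{-1}g_j$. By the claim, for every $T$,
\[
\Psi_T(\xi)=\Psi_T(z_1^{-1},\dots,z_m^{-1})=w(T)\prod_{j\in T}z_j^{-1}.
\]
Substituting in~\eqref{eq:partition} and multiplying by $z_1\cdots z_m$ gives the statement.
\end{proof}

Let $\ell_1,\dots,\ell_k\colon\GF^n\to K$ be \emph{affine maps}, that is, $\ell_r(x)=\gamma_{r0}+\sum_{i=1}^n\gamma_{ri}x_i$ for given coefficients $\gamma_{ri}\in K$. In this section, these coefficients are part of the input. For $S\subseteq[k]$, we wish to compute
\[
W_S=\sum_{x\in X(\varphi)}w(x)\prod_{r\in S}\ell_r(x).
\]
We do so by choosing $v$ so that the products in Lemma~\ref{lem:identity} encode the values $\ell_r(x)$. Below, a \emph{straight-line program} is a sequence of additions and multiplications starting from indeterminates and constants of $K$.

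\begin{lemma}\label{lem:program}
One can construct in polynomial time a straight-line program for a polynomial $F\in K[\eps_1,\dots,\eps_k]$ such that, for every $S\subseteq[k]$, the coefficient of $\prod_{r\in S}\eps_r$ in $F$ is $W_S$.
\end{lemma}

\begin{proof}
Let $R=K[\eps_1,\dots,\eps_k]/(\eps_1^2,\dots,\eps_k^2)$, and let $I$ be its ideal generated by the $\eps_r$. We have $I^{k+1}=0$. As the characteristic is two, we also have $u^2=0$ for every $u\in I$. Put $\chi_i=\prod_{r=1}^k(1+\gamma_{ri}\eps_r)$ for $0\le i\le n$. From $(1+\alpha\eps_r)(1+\beta\eps_r)=1+(\alpha+\beta)\eps_r$ we get, in $R$,
\begin{equation}\label{eq:character}
\prod_{r=1}^k\bigl(1+\ell_r(x)\eps_r\bigr)=\chi_0\prod_{i\,:\,x_i=1}\chi_i.
\end{equation}

For a vector $v$ with $n$ entries in $I$, define
\[
\Pi_i(v)=\prod_{j\,:\,a_{ji}=1}\bigl(1+z_j\ip{a_j}{v}\bigr)\qquad(i\in[n]).
\]
We first solve the system $\Pi(v)=\chi$, where $\chi=(\chi_1,\dots,\chi_n)$. Expanding the product gives $\Pi_i(v)=1+(Lv)_i+Q_i(v)$, where all monomials of the polynomial $Q_i$ have degree at least two. By Lemma~\ref{lem:weights}, $L$ is invertible. Writing $\mathbf 1$ for the all-one vector, we set
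\begin{equation}\label{eq:iteration}
\Gamma(v)=v+L^{-1}\bigl(\Pi(v)+\chi\bigr)=L^{-1}\bigl(Q(v)+\chi+\mathbf 1\bigr).
\end{equation}
The second expression shows that $\Gamma(v)$ has its entries in $I$. It also shows, for vectors $v,v'$ with entries in $I$ and $p\ge1$, that $v\equiv v'\pmod{I^p}$ implies $\Gamma(v)\equiv\Gamma(v')\pmod{I^{p+1}}$. Let $v^{(0)}=0$ and $v^{(p+1)}=\Gamma(v^{(p)})$. By induction, $v^{(p+1)}\equiv v^{(p)}\pmod{I^{p+1}}$. Hence $v=v^{(k)}$ is a fixed point of $\Gamma$, which means that $\Pi(v)=\chi$.

For this $v$, let $g_j=1+z_j\ip{a_j}{v}$ and $G=\prod_{j:\,b_j=1}g_j$. Since $g_j^2=1$, exponents of $g_j$ can be read modulo two. As $j\notin T(x)$ exactly when $\ip{a_j}{x}+b_j=1$, we obtain
\[
\prod_{i\,:\,x_i=1}\chi_i=\prod_{j=1}^m g_j^{\ip{a_j}{x}}=G\prod_{j\notin T(x)}g_j.
\]
Together with~\eqref{eq:character} and Lemma~\ref{lem:identity}, this yields
\begin{equation}\label{eq:generating}
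\sum_{x\in\GF^n}w(x)\prod_{r=1}^k\bigl(1+\ell_r(x)\eps_r\bigr)=\chi_0\,G\,P.
\end{equation}
By Lemma~\ref{lem:weights}, the left-hand side equals $\sum_{S\subseteq[k]}W_S\prod_{r\in S}\eps_r$.

The constants $P=\det L$ and $L^{-1}$ are obtained by Gaussian elimination over $K$. Our program computes the $\chi_i$, applies $\Gamma$ to the zero vector $k$ times, and returns $\chi_0GP$. It uses the first expression in~\eqref{eq:iteration} and the product form of $\Pi$, so it has polynomial length. When run in $K[\eps_1,\dots,\eps_k]$, it defines a polynomial $F$ whose image in $R$ is~\eqref{eq:generating}. Passing to $R$ does not change the coefficients of multilinear monomials, so $F$ is as required.
\end{proof}

An element of $R$ has $2^k$ coefficients, so running this program in $R$ would take too much space. We use instead the inclusion--exclusion formula that underlies fast subset convolution~\cite{subset}.

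\begin{proposition}\label{prop:sums}
The sum $W_{[k]}$ can be computed in time $O^*(2^k)$ and polynomial space. The table of all the $W_S$, $S\subseteq[k]$, can be computed in time and space $O^*(2^k)$.
\end{proposition}

\begin{proof}
For $J\subseteq[k]$, substitute in $F$ a new indeterminate $\tau$ for each $\eps_r$ with $r\in J$, and $0$ for the others. Let $F_{J,p}$ be the coefficient of $\tau^p$ in the result. For a given $J$, we obtain $F_{J,0},\dots,F_{J,k}$ in polynomial time by running the program of Lemma~\ref{lem:program} in $K[\tau]/(\tau^{k+1})$. We claim that
\[
W_S=\sum_{J\subseteq S}F_{J,|S|}.
\]
Consider a monomial of $F$ of degree $|S|$, and let $U$ be the set of indices of its variables. It is counted $2^{|S\setminus U|}$ times if $U\subseteq S$, and never otherwise. This number is odd only when $U=S$, in which case the monomial is $\prod_{r\in S}\eps_r$. The claim follows.

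To get $W_{[k]}$, we go through the sets $J$ and keep a running sum. To get all the $W_S$, we store the table of the $F_{J,p}$. Then, for $r=1,\dots,k$ in turn, we add entry $(J\setminus\{r\},p)$ to entry $(J,p)$ for all $p$ and all $J$ containing $r$. At the end, entry $(S,|S|)$ is $W_S$.
\end{proof}

\section{Enumerating maximal signatures of XOR-CNF's}\label{sec:enumeration}

We first show that the solutions can be listed in polynomial space once their number is known.

\begin{lemma}\label{lem:scan}
Given a standard XOR-CNF $\varphi$ and $s=|X(\varphi)|$, one can compute in time $O^*(s^3)$ and polynomial space a string of polynomial length, called a \emph{key}. Given $\varphi$ and its key, one can list $X(\varphi)$ without repetition, always in the same order, in time $O^*(s^2)$ and polynomial space.
\end{lemma}

\begin{proof}
Let $k$ be the least integer with $2^k\ge2ns$. Then $2^k<4ns$, and $k=O(n)$ because $s\le2^n$. Let $H$ be the field with $2^k$ elements, which we identify with $\GF^k$ as a vector space. For $\alpha\in H$, consider the usual polynomial hash function
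\[
h_\alpha(x)=\sum_{i=1}^n x_i\alpha^{i-1}.
\]
It is $\GF$-linear. For $\alpha,c\in H$, let $\dec(\alpha,c)\in\GF^n$ be the vector whose $i^\text{th}$ coordinate is $1$ if and only if
\[
\sum_{\substack{x\in X(\varphi)\\ h_\alpha(x)=c}}w(x)\,x_i\ne0.
\]
The indicator of $h_\alpha(x)=c$ is the product of the $k$ affine maps $1+c_r+h_\alpha(x)_r$, which take values in $\GF\subseteq K$. So Proposition~\ref{prop:sums}, applied with $k+1$ maps, computes $\dec(\alpha,c)$ in time $O^*(s)$ and polynomial space.

We say that $\alpha$ \emph{recovers} a solution $x$ if $\dec(\alpha,h_\alpha(x))=x$. Since $w(x)\neq0$, this holds whenever no other solution has the same hash value as $x$. For $y\ne x$, the equality $h_\alpha(x)=h_\alpha(y)$ says that $\alpha$ is a root of a nonzero polynomial of degree at most $n-1$. Thus at most $(s-1)(n-1)<|H|/2$ values of $\alpha$ fail to recover $x$. By averaging, for any set of solutions, some $\alpha$ recovers at least half of its members.

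Let $\alpha,\alpha_1,\dots,\alpha_p\in H$ with $p\le n$. The following procedure lists, once each, the solutions recovered by $\alpha$ and by none of $\alpha_1,\dots,\alpha_p$. For each $c\in H$, compute $x=\dec(\alpha,c)$. Output $x$ if it is a solution, if $h_\alpha(x)=c$, and if $\dec(\alpha_l,h_{\alpha_l}(x))\ne x$ for all $l\in[p]$. This takes time $O^*(s^2)$ and polynomial space.

We build a sequence $\alpha_1,\alpha_2,\dots$ greedily. To choose $\alpha_{p+1}$, we run the procedure for each $\alpha\in H$, only counting its outputs, and keep a value with the largest count. We stop when the counts of the chosen values add up to $s$. Each round takes time $O^*(s^3)$ and at least halves the number of solutions not yet recovered. Hence there are at most $n+1$ rounds.

The key consists of the description of $H$ and this sequence. To list $X(\varphi)$, we run the procedure for each term of the sequence, with respect to the terms before it.
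\end{proof}

We call \emph{scan} one run of the listing algorithm of Lemma~\ref{lem:scan}. A scan can be suspended after an output and resumed later, so a constant number of scans can be nested in polynomial space. They take the place of the stored solutions, and Lemma~\ref{lem:new} lets us compute each number $|X_{j+1}|$ from the previous one.

\begin{restated}{Theorem~\ref{thm:space}}
\spacestatement
\end{restated}

\begin{proof}
We make $\varphi$ standard and order its clauses as in Section~\ref{sec:properties}. To \emph{report} $x$ means to output its signature for the whole formula, in the original order of the clauses. We first report $0$, the only element of $X_n$. We then run one stage for each $j=n,\dots,q-1$. When stage $j$ starts, exactly the elements of $X_j$ have been reported, and a counter holds $s_j=|X_j|$. The stage is as follows.
\begin{enumerate}
\item Compute a key for $\varphi_j$ from $s_j$, using Lemma~\ref{lem:scan}.
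\item Generate $D_j$ without repetition. First generate the $e_i$ with $i\notin V_j$. Then use two nested scans to go through the ordered pairs $(y,y')$ of distinct elements of $X_j$. For each pair put $d=y+y'$, and use a third scan to find the first $y''\in X_j$ such that $y''+d\in X_j$. Generate $d$ if $y''=y$.
\item Each time some $d$ is generated, suspend Step~2 and make a new scan of $X_j$. For each element $u$ of this scan, put $x=u+d$. If $x\in X_{j+1}$ and $\ker T_j(x)=\{0,d\}$, report $x$ and increase the counter.
\end{enumerate}
Membership in $X_j$ and $X_{j+1}$ is tested by Proposition~\ref{prop:test}.

In Step~2, the vector $y''$ depends only on $d$, so exactly one ordered pair with sum $d$ is accepted. Hence each element of $D_j$ is generated once. A vector $x$ reported in Step~3 lies in $X_{j+1}\setminus X_j$. It determines $d$, and hence $u$, so it is reported only once. Conversely, Lemma~\ref{lem:new} shows that every element of $X_{j+1}\setminus X_j$ is reported. The invariant is thus maintained, and by Lemma~\ref{lem:chain} the algorithm reports each element of $X(\varphi)$ exactly once.

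At any time, the memory holds the formula, one key, the states of at most three scans, a counter of at most $n+1$ bits, and a polynomial working space. So the space is polynomial.

Step~1 takes time $O^*(s_j^3)$. Steps~2 and~3 make $O(s_j^2+n)$ scans, each of which takes time $O^*(s_j^2)$. Stage $j$ therefore takes time $O^*(s_j^4)$. When the $i^\text{th}$ signature is output, each stage $j$ started so far satisfies $s_j\le i$, and there are at most $m$ stages. The elapsed time is thus $O^*(i^4)$. Likewise, $s_j\le N$ for all $j$ gives the bound on the total time.
\end{proof}

We turn to matroids, by reversing the reduction of~\cite{source}. The \emph{circuits} of the matroid given by a matrix over $\GF$ are the minimal sets of indices of linearly dependent columns.

\begin{restated}{Corollary~\ref{cor:matroid}}
\matroidstatement
\end{restated}

\begin{proof}
Let $c_0,c_1,\dots,c_m$ be the columns. The circuits containing $0$ are the sets $\{0\}\cup S$, where $S$ is a minimal support of a vector $y\in\GF^m$ with $\sum_{j=1}^m y_jc_j=c_0$. By Gaussian elimination, we either find that there is no such $y$, or write the set of these vectors as $\{Ax+b:x\in\GF^n\}$. For the XOR-CNF $Ax=b$, the signature of $x$ is the complement of $Ax+b$. The required circuits are thus in bijection with its maximal signatures, and Theorem~\ref{thm:space} applies.

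To list all circuits, we list for each $p=0,\dots,m$ those that contain $p$ in the matroid given by $c_0,\dots,c_p$. Each circuit appears in exactly one of these $m+1$ runs, so the bounds are preserved.
\end{proof}

We finally consider the setting in which the whole table of Proposition~\ref{prop:sums} may be stored. Hashing can then be replaced by Prony's method, as used in sparse interpolation~\cite{benor}. We need two classical facts~\cite[Chapters~8--12]{mca}. Products, divisions and greatest common divisors of polynomials of degree $O(s)$ take $s(\log 2s)^{O(1)}$ field operations. So does computing the minimal polynomial of a linearly recurrent sequence of order at most $s$ from its first $2s$ terms.

\begin{restated}{Theorem~\ref{thm:linear}}
\linearstatement
\end{restated}

\begin{proof}
We may assume that $\varphi$ is standard and that $s\le2^n$. The map $\lambda(x)=\sum_{i=1}^n x_it^{i-1}$ embeds $\GF^n$ in $K$. Let $k$ be the least integer with $2^k\ge2s$. Squaring is additive in $K$, so the maps $\ell_r(x)=\lambda(x)^{2^{r-1}}$, $r\in[k]$, are affine. Writing exponents in binary, we see that the corresponding sums $W_S$ are the terms $\mu_0,\dots,\mu_{2^k-1}$ of the sequence
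\[
\mu_p=\sum_{x\in X(\varphi)}w(x)\lambda(x)^p.
\]
We compute them in time $O^*(s)$ by Proposition~\ref{prop:sums}.

A polynomial $g$ defines a linear recurrence for this sequence if and only if
\[
\sum_{x\in X(\varphi)}w(x)\,g(\lambda(x))\,\lambda(x)^p=0\qquad\text{for all }p\ge0.
\]
The $\lambda(x)$ are distinct and the $w(x)$ are nonzero. Since Vandermonde matrices on distinct points are invertible, the condition says that $g$ vanishes at every $\lambda(x)$. The minimal polynomial of the sequence is therefore $\Lambda(Y)=\prod_{x\in X(\varphi)}(Y-\lambda(x))$. Its degree is at most $s$, so we can compute it in time $O^*(s)$.

We find its roots by Berlekamp's trace method~\cite{berlekamp}. Let $\Tr(Y)=\sum_{p=0}^{\nu-1}Y^{2^p}$, and start with the single factor $\Lambda$. For $\beta=1,t,\dots,t^{\nu-1}$ in turn, split each current factor $g$ into $\gcd(g,\Tr(\beta Y))$ and its cofactor, discarding constants. Computing $\Tr(\beta Y)$ modulo $g$ takes $\nu-1$ squarings. The degrees of the factors add up to at most $s$, so a round takes time $O^*(s)$. On $K$, the trace takes values in $\GF$ and the form $\Tr(\beta\gamma)$ is nondegenerate. Hence any two roots are separated in some round, and the final factors are linear. We read each solution $x$ from the coefficients of $\lambda(x)$.
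\end{proof}

\section{Discussions}\label{sec:discussion}

Theorem~\ref{thm:space} removes the exponential memory from the general enumeration result of~\cite{source}. The dependence on the number of solutions remains superlinear, since decoding one of $s$ solutions takes time about $s$ in Lemma~\ref{lem:scan}. A different way of reaching solutions seems necessary for the following.

\begin{question}
Can polynomial delay and polynomial space be achieved together for the maximal signatures of arbitrary XOR-CNF's?
\end{question}

When no bound is supplied, we may run the algorithm of Theorem~\ref{thm:linear} for $s=1,2,4,\dots$, stop each run at its time bound, and output those vectors that are new and pass the test of Proposition~\ref{prop:test}. All $N$ maximal signatures then appear within $O^*(N)$ steps. However, this procedure does not detect that the list is complete. Counting the solutions in parallel with Theorem~\ref{thm:space} lets it halt after $O^*(N^4)$ steps. A total time of $O^*(N)$ would follow from a positive answer to the next question.

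\begin{question}
Given an XOR-CNF and a list of $s$ of its maximal signatures, can one decide deterministically in time $O^*(s)$ whether the list is complete?
\end{question}

Finally, the proof of Lemma~\ref{lem:program} uses that the indicator of a violated clause is an affine function of the assignment. This is particular to $\GF$, and our results do not cover other fields.

\begin{question}
Can the maximal feasible subsystems of a linear system over $\mathbf F_3$ be listed in output-polynomial time and polynomial space?
\end{question}

\end{document}
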